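\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\iO}{\int_\Omega}
\newcommand{\iQ}{\int_Q}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\quad}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}

\title{Optimal control of a reaction-diffusion epidemic model:\\
a short proof of existence and first-order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
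\maketitle

\begin{abstract}
\noindent
Colli, Gilardi, Marinoschi and Rocca proved the existence of optimal
transmission rates, together with first-order necessary conditions, for a
reaction-diffusion epidemic model with four compartments. The model is set in a
smooth bounded domain of dimension at most three, with bounded nonnegative data
and with bounded, measurable, uniformly positive diffusion coefficients. We give
a short proof of their result under the same assumptions, including the
well-posedness of the state system. Conservation of the total population and one
scalar estimate, which we prove by Nash's method, bound the state without any
bootstrap or passage to the limit. The optimality condition follows by pairing
the difference of two states with the adjoint state.
\end{abstract}

\section{Introduction}

Compartmental models with diffusion describe how an epidemic moves through a
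territory. A model of this kind for COVID-19 was proposed in \cite{Vig}, and its
solvability, or that of close variants, was studied in \cite{ACGRR,YMT}.
Colli, Gilardi, Marinoschi and Rocca \cite{CGMR} considered the control of the
related system
\begin{align}
 &\dt s-\Div(\kappa_s\nabla s)=-u_i\,si-u_e\,se+\gamma r &&\text{in }Q
 \label{Is}\\
 &\dt e-\Div(\kappa_e\nabla e)=u_i\,si+u_e\,se-(\sigma+\phi_e)e &&\text{in }Q\\
 &\dt i-\Div(\kappa_i\nabla i)=\sigma e-\phi_r i &&\text{in }Q\\
 &\dt r-\Div(\kappa_r\nabla r)=\phi_e e+\phi_r i-\gamma r &&\text{in }Q\\
 &\dn s=\dn e=\dn i=\dn r=0 &&\text{on }\partial\Omega\times(0,T)\\
 &(s,e,i,r)(0)=(s_0,e_0,i_0,r_0) &&\text{in }\Omega
 \label{Iic}
\end{align}
where $Q:=\Omega\times(0,T)$ and $\Omega\subset\R^d$, $d\le3$, is a smooth bounded
domain. The unknowns are the densities of the susceptible, exposed, infected and
recovered individuals. The coefficients $\sigma$ and $\gamma$ govern incubation
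and loss of immunity, and $\phi_e,\phi_r$ are recovery rates. All rates and
initial data are bounded and nonnegative. The four diffusion coefficients are
bounded, uniformly positive, measurable functions of space and time. As they may
differ, the maximum principle cannot be applied to $s+e+i+r$, and the main
difficulty is to bound the solution.

The controls are the transmission rates $u=(u_i,u_e)$. Given a threshold
$\Lambda>0$ and bounded functions $u_i^{max},u_e^{max}\ge0$, one minimizes
\begin{equation}\label{cost}
 \cJ(u):=\frac12\iO\bigl(((e+i)(T)-\Lambda)^+\bigr)^2
 +\frac12\iQ\bigl(|u_i|^2+|u_e|^2\bigr)
\end{equation}
subject to $0\le u_i\le u_i^{max}$ and $0\le u_e\le u_e^{max}$. The main result
of \cite{CGMR} (Theorems~4.1 and~4.5 there) says that a minimizer exists and that
every minimizer satisfies a variational inequality involving the adjoint state.
We prove this result in full, along with the well-posedness theorems on which it
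rests.

Let us describe the known arguments. In \cite{CGMR} the state is constructed by
a time-delay approximation. A weighted energy estimate for $s+e$, $s$, $i$ and
$r$ is followed by an estimate of the time derivatives, an $L^\infty$ estimate
and a compactness argument. The $L^\infty$ estimate relies on a Neumann version
of \cite[Thm.~7.1, p.~181]{LSU}, whose proof is a level-set iteration (see
\cite[Sect.~5.2]{BR} for such an adaptation). The optimality condition is then
derived through the linearized system and the Fr\'echet derivative of the
control-to-state mapping. The sequel \cite{CGM} takes the well-posedness theorem
of \cite{CGMR} as its starting point. Another route to the state is
\cite[Thm.~1.4]{FMTY}, which covers many more systems, in every dimension, by
means of a family of polynomial $L^p$ energies; see also \cite{YMT}.

Our proof needs neither a weighted energy nor a level-set iteration. We truncate
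the reaction, so that the contraction principle applies, and let $N$ be one plus
the norm of the solution in $L^\infty(0,T;L^2(\Omega))$. A scalar estimate and
conservation of mass bound the suprema of $r$, $s$ and $e$, in this order, by
multiples of $N$, $N^{1/2}$ and $N^{3/2}$. Conservation of mass then gives
\[
 N^2\le c\,N^{3/2}
\]
with $c$ independent of the truncation. Hence a high truncation is inactive and
there is no limit to take. One elementary lemma on Lipschitz systems provides
the truncated state, uniqueness, continuous dependence and the adjoint state.
Compactness is used only to find a minimizer, and the linearized system is not
needed.

The tools are classical, and our contribution is the short argument made from
them. Truncation, quasi-positivity and the mass estimate are standard for
reaction-diffusion systems \cite{Pierre,FMTY}. The idea of improving a mass bound
by passing from one equation to the next is found in Rothe \cite{Rothe} and, for
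variable diffusion coefficients, in Bothe and Rolland \cite{BR}. The bootstrap in
\cite{BR} is the closest antecedent of our estimate that we know; here a single
pass suffices. The scalar estimate is proved by Nash's $L^1$--$L^2$ argument
\cite{Nash} and the usual duality. Expressing the increment of the cost through
the adjoint state goes back at least to Rozonoer \cite{Roz}; see
\cite{ADH,CPSA} for semilinear equations. Fr\'echet differentiability is also
bypassed in \cite{CGM}, for a different control problem.

Section~\ref{STAT} contains the assumptions, the statements on the state system
and the textbook facts that we use. These statements are proved in
Section~\ref{STATE}. The main result consists of Theorems~\ref{Exist}
and~\ref{Opt} in Section~\ref{CTRL}.

\section{Statement of the problem and results}\label{STAT}

Let $T>0$ and let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be open, bounded,
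connected and smooth. We work in the Hilbert triplet $(V,H,V^*)$, with pairing
$\langle\cdot,\cdot\rangle$, and in the space $W$, where
\[
 H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad
 W:=H^1(0,T;V^*)\cap L^2(0,T;V).
\]
The norms of $H$ and $L^p(\Omega)$ are written $\|\cdot\|$ and $\|\cdot\|_p$,
and $\|\cdot\|_\infty$ also denotes the norm of $L^\infty(Q)$. The same symbols
serve for vector-valued functions. Inequalities between vectors and the parts
$v^\pm:=\max\{\pm v,0\}$ are understood componentwise.

As in \cite{CGMR}, we assume that, for some positive constants $\kappa_*$,
$\kappa^*$ and $M$,
\begin{align}
 &\kappa_s,\kappa_e,\kappa_i,\kappa_r:Q\to[\kappa_*,\kappa^*]
 \text{ are measurable}\label{hpk}\\
 &\sigma,\phi_e,\phi_r\in(0,+\infty),\qquad
 \gamma\in L^\infty(0,T),\quad\gamma\ge0\\
 &y_0:=(s_0,e_0,i_0,r_0)\in L^\infty(\Omega)^4,\quad y_0\ge0\label{hpz}\\
 &u=(u_i,u_e):Q\to[0,M]^2\text{ is measurable.}\label{hpu}
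\end{align}
For a measurable $\kappa:Q\to[\kappa_*,\kappa^*]$ we define
$A_\kappa(t):V\to V^*$ by
$\langle A_\kappa(t)v,\varphi\rangle:=\iO\kappa(\cdot,t)\nabla v\cdot\nabla\varphi$.
The symbol $A_\kappa$ always refers to such a coefficient. For $y=(s,e,i,r)$ we set
\begin{gather*}
 A:=\diag(A_{\kappa_s},A_{\kappa_e},A_{\kappa_i},A_{\kappa_r}),\qquad
 g(y):=(si,\,se),\qquad b:=(-1,1,0,0),\\
 By:=\bigl(\gamma r,\ -(\sigma+\phi_e)e,\ \sigma e-\phi_r i,\
 \phi_e e+\phi_r i-\gamma r\bigr).
\end{gather*}
The variational form of \eqref{Is}--\eqref{Iic} then reads
\begin{equation}\label{state}
 \dt y+Ay=By+\bigl(u\cdot g(y)\bigr)b\quad\text{in }L^2(0,T;V^*)^4,
 \qquad y(0)=y_0 .
\end{equation}

\begin{theorem}\label{WP}
Under \eqref{hpk}--\eqref{hpu}, problem \eqref{state} has exactly one nonnegative
solution $y\in(W\cap L^\infty(Q))^4$. It satisfies
\begin{equation}\label{stab}
 \|y\|_{W\cap C^0([0,T];H)\cap L^\infty(Q)}\le K_1
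\end{equation}
where $K_1$ depends only on $\Omega$, $T$, $M$ and the data in
\eqref{hpk}--\eqref{hpz}.
\end{theorem}

We call this solution the state associated with $u$ and denote it by $\cS(u)$.

\begin{theorem}\label{CD}
Assume \eqref{hpk}--\eqref{hpz}, and let $u$ and $\bar u$ satisfy \eqref{hpu}. Then
\begin{equation}\label{cd}
 \|\cS(u)-\cS(\bar u)\|_{W\cap C^0([0,T];H)}\le K_2\,\|u-\bar u\|_{L^2(Q)}
\end{equation}
where $K_2$ depends on the same quantities as $K_1$.
\end{theorem}

Next, we fix $\Lambda>0$ and nonnegative $u_i^{max},u_e^{max}\in L^\infty(Q)$, and put
\[
 \cU_i:=\{v\in L^2(Q):0\le v\le u_i^{max}\},\qquad
 \cU_e:=\{v\in L^2(Q):0\le v\le u_e^{max}\}.
\]
With $(s,e,i,r)=\cS(u)$ in \eqref{cost}, the control problem is to
\begin{equation}\label{ctrl}
 \text{minimize $\cJ$ over }\ \Uad:=\cU_i\times\cU_e .
\end{equation}
We shall prove that \eqref{ctrl} has a solution, and that the components of any
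optimal control, with state $(s^*,e^*,i^*,r^*)$, are the projections of
$s^*i^*(p-q)$ on $\cU_i$ and of $s^*e^*(p-q)$ on $\cU_e$. Here
$(p,q,w,z)\in W^4$ solves the adjoint problem
\begin{equation}\label{adj}
\begin{aligned}
 &-\dt p+A_{\kappa_s}p=(u_i^*i^*+u_e^*e^*)(q-p)\\
 &-\dt q+A_{\kappa_e}q=-(\sigma+\phi_e)q+\sigma w+\phi_e z+u_e^*s^*(q-p)\\
 &-\dt w+A_{\kappa_i}w=\phi_r(z-w)+u_i^*s^*(q-p)\\
 &-\dt z+A_{\kappa_r}z=\gamma(p-z)\\
 &\ p(T)=z(T)=0,\qquad q(T)=w(T)=\bigl((e^*+i^*)(T)-\Lambda\bigr)^+
\end{aligned}
\end{equation}
where $(u_i^*,u_e^*)$ is the optimal control and the equations hold in
$L^2(0,T;V^*)$.

Besides the H\"older and Gronwall inequalities and basic functional analysis,
the proofs use only the following facts.
\begin{itemize}
\item[(F1)] $W$ is continuously embedded in $C^0([0,T];H)$. For
$v,\varphi\in W$, the functions $\iO v\varphi$ and $\|v^-\|^2$ are absolutely
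continuous in time, with derivatives
$\langle\dt v,\varphi\rangle+\langle\dt\varphi,v\rangle$ and
$-2\langle\dt v,v^-\rangle$ (see \cite[Ch.~XVIII]{DL} and \cite{Wa}).
\item[(F2)] For $f\in L^2(0,T;V^*)$ and $v_0\in H$, the problem
$\dt v+A_\kappa v=f$, $v(0)=v_0$, has a unique solution $v\in W$, and
$\|v\|_W\le C(\|v_0\|+\|f\|_{L^2(0,T;V^*)})$ with
$C=C(T,\kappa_*,\kappa^*)$ (Lions' theorem, \cite[Ch.~XVIII]{DL}).
\item[(F3)] $W$ is compactly embedded in $L^2(Q)$
(the Aubin--Lions lemma, \cite[Sect.~8, Cor.~4]{Simon}).
\item[(F4)] $\|v\|_6\le C_\Omega(\|\nabla v\|+\|v\|_1)$ for $v\in V$
(the Sobolev--Poincar\'e inequality for $d\le3$).
\end{itemize}
We write $c$ for a constant that may vary between occurrences and depends only
on the quantities listed for $K_1$. It never depends on the control or on the
truncation level $k$ introduced below. A subscript, as in $c_L$, records an
additional dependence.

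\section{The state system}\label{STATE}

We first construct a bounded solution and then compare two solutions.

\subsection{Existence}

The first lemma is the standard Picard argument, with the usual criterion for
positivity. We omit the variables $(x,t)$ in $G$.

\begin{lemma}\label{Lip}
Let $\mathcal A=\diag(A_{\kappa_1},\dots,A_{\kappa_m})$. Let
$G:Q\times\R^m\to\R^m$ be measurable in $(x,t)$ and $L$-Lipschitz in the last
variable, with $G(0)=0$.

i) For $v_0\in H^m$ and $f\in L^2(0,T;V^*)^m$, there is a unique $v\in W^m$ with
\[
 \dt v+\mathcal Av=G(v)+f,\qquad v(0)=v_0 .
\]
If $\bar v$ corresponds to the data $(\bar v_0,\bar f)$, then
\begin{equation}\label{lip}
 \|v-\bar v\|_W\le c_L D,\qquad
 D:=\|v_0-\bar v_0\|+\|f-\bar f\|_{L^2(0,T;V^*)} .
\end{equation}

ii) Suppose that, for every $j$, $G_j(\xi)\ge0$ whenever $\xi\ge0$ and $\xi_j=0$.
If $f=0$ and $v_0\ge0$, then $v\ge0$.
\end{lemma}

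\begin{proof}
For $v\in C^0([0,T];H)^m$, let $\Phi(v)$ be the solution given by (F2) with
source $G(v)+f$ and initial value $v_0$. Define $\bar\Phi$ likewise from
$(\bar v_0,\bar f)$. The values of a source after time $t$ do not affect the
solution at time $t$, so (F1) and (F2) give
\[
 \|\Phi(v)(t)-\bar\Phi(\bar v)(t)\|^2\le cD^2+cL^2\int_0^t\|v-\bar v\|^2 .
\]
Taking $D=0$ and iterating, we see that $\Phi^n$ has Lipschitz constant at most
$((cL^2T)^n/n!)^{1/2}$. Hence $\Phi$ has a unique fixed point. For the fixed
points of $\Phi$ and $\bar\Phi$, the same inequality and Gronwall's lemma give
$\|v-\bar v\|_{C^0([0,T];H)}\le c_LD$, and (F2) yields \eqref{lip}.

In case ii) we have $G(v^+)\cdot v^-\ge0$. Testing by $-v^-$ therefore gives
\[
 \frac12\frac d{dt}\|v^-\|^2\le\iO\bigl(G(v^+)-G(v)\bigr)\cdot v^-\le L\|v^-\|^2 ,
\]
so that $v^-=0$.
\end{proof}

The second lemma is the scalar estimate announced in the Introduction.

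\begin{lemma}\label{Sup}
Let $v\in W$ be nonnegative, with $v(0)\in L^\infty(\Omega)$ and
$\dt v+A_\kappa v=f$, where $f\in L^2(Q)$ and $f^+\in L^\infty(0,T;H)$. Then
\[
 \|v\|_\infty\le\|v(0)\|_\infty+c\,\|f^+\|_{L^\infty(0,T;H)} .
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,T]$ and $\psi\in H$ with $\psi\ge0$ and $\iO\psi=1$. Let $\zeta$ solve
\[
 -\dt\zeta+A_\kappa\zeta=0\quad\text{in }(0,\tau),\qquad\zeta(\tau)=\psi .
\]
Lemma~\ref{Lip}, with time reversed, shows that $\zeta\ge0$. Testing by $1$ then
gives $\|\zeta(t)\|_1=1$ for all $t$. Testing by $\zeta$ shows that
$\theta:=1+\|\zeta\|^2$ satisfies $\theta'\ge2\kappa_*\|\nabla\zeta\|^2$.
By H\"older's inequality and (F4),
\[
 \|\zeta\|^{10/3}\le\|\zeta\|_1^{4/3}\|\zeta\|_6^2\le c\,(1+\|\nabla\zeta\|^2),
 \qquad\text{whence}\qquad\theta^{5/3}\le c\,(1+\theta').
\]
We divide by $\theta^{7/6}\ge1$ and integrate:
\[
 \int_0^\tau\|\zeta\|\le\int_0^\tau\theta^{1/2}
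 \le c\int_0^\tau\bigl(1+\theta^{-7/6}\theta'\bigr)
 \le c\,\bigl(T+6\,\theta(0)^{-1/6}\bigr)\le c .
\]
By (F1) and the symmetry of $A_\kappa$, we have
$\frac d{dt}\iO v\zeta=\iO f\zeta$. Therefore
\[
 \iO v(\tau)\psi=\iO v(0)\zeta(0)+\int_0^\tau\!\!\iO f\zeta
 \le\|v(0)\|_\infty+c\,\|f^+\|_{L^\infty(0,T;H)} .
\]
Since $v\ge0$ and $c$ is independent of $\tau$ and $\psi$, the claim follows.
\end{proof}

\step{The truncated problem}
For $k>0$, let $\pi_k$ be the projection of $\R^4$ on $[0,k]^4$ and set
\[
 G_k(y):=By+\bigl(u\cdot g(\pi_ky)\bigr)b .
\]
This function vanishes at $0$ and has a Lipschitz constant $c_k$. It satisfies
the condition in Lemma~\ref{Lip}~ii), because the off-diagonal entries of $B$ are
nonnegative, and $u\cdot g(\pi_ky)$ is nonnegative and vanishes when $s=0$. Hence
\begin{equation}\label{trunc}
 \dt y+Ay=G_k(y),\qquad y(0)=y_0
\end{equation}
has a nonnegative solution $y=(s,e,i,r)\in W^4$. By (F1), the number
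\[
 N:=1+\|y\|_{L^\infty(0,T;H)}
\]
is finite.

\step{First a priori estimate}
The components of $G_k$ add up to zero. Testing each equation by $1$ and summing,
we find that $\iO(s+e+i+r)$ is constant in time. Since
$\|v\|^2\le\|v\|_1\|v\|_\infty$, it follows that
\begin{equation}\label{mass}
 \|v\|_{L^\infty(0,T;H)}^2\le c\,\|v\|_\infty\qquad\text{for }v\in\{s,e,i,r\}.
\end{equation}

\step{Second a priori estimate}
As $0\le\pi_ky\le y$, the four components of $G_k(y)$ are at most $\gamma r$,
$Ms(e+i)$, $\sigma e$ and $\phi_ee+\phi_ri$, respectively. We apply
Lemma~\ref{Sup} to $i$ and $r$, then to $s$, and finally to $e$. Using
\eqref{mass} for $r$ in the second line, we obtain
\begin{align*}
 \|i\|_\infty+\|r\|_\infty&\le cN,\\
 \|s\|_\infty&\le c\,\bigl(1+\|r\|_{L^\infty(0,T;H)}\bigr)\le cN^{1/2},\\
 \|e\|_\infty&\le c\,\bigl(1+\|s\|_\infty N\bigr)\le cN^{3/2}.
\end{align*}
Now \eqref{mass} gives
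\[
 N^2\le c\,(1+\|y\|_\infty)\le cN^{3/2}.
\]
Thus $N\le c$, and $\|y\|_\infty\le K_0$ for a constant $K_0>0$ that is
independent of $k$ and $u$.

\step{Conclusion of the existence proof}
Choose $k=K_0$. Then $\pi_ky=y$, so $y$ solves \eqref{state}. Comparing $y$ with
the zero solution in \eqref{lip} gives $\|y\|_W\le c$, and \eqref{stab} follows.

\subsection{Uniqueness and continuous dependence}

Two bounded nonnegative solutions of \eqref{state} both solve \eqref{trunc} when
$k$ is large, so they coincide by Lemma~\ref{Lip}. This completes the proof of
Theorem~\ref{WP}.

For Theorem~\ref{CD}, let $y=\cS(u)$ and $\bar y=\cS(\bar u)$, and form $G_k$
with the control $u$ and $k=K_0$. Then $y$ solves \eqref{trunc}, while $\bar y$
solves the same problem with the additional source
$\bar f=((\bar u-u)\cdot g(\bar y))\,b$. Since $|\bar f|\le c\,|u-\bar u|$,
estimate \eqref{cd} follows from \eqref{lip} and (F1).\qed

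\section{The control problem}\label{CTRL}

Assumptions \eqref{hpk}--\eqref{hpz} and those on $\Omega$, $\Lambda$,
$u_i^{max}$ and $u_e^{max}$ hold throughout this section. We let $M>0$ be any
upper bound for $u_i^{max}$ and $u_e^{max}$.

\subsection{Existence of an optimal strategy}

\begin{theorem}\label{Exist}
The functional $\cJ$ attains its minimum on $\Uad$.
\end{theorem}

\begin{proof}
As in \cite{CGMR}, we take a minimizing sequence $u_n\in\Uad$ and set
$y_n:=\cS(u_n)$. By \eqref{stab} and (F3), along a subsequence, $u_n\to u\in\Uad$
weakly star in $L^\infty(Q)^2$, and $y_n\to y$ weakly in $W^4$ and strongly in
$L^2(Q)^4$. All $y_n$, and hence $y$, take values in $[0,K_0]^4$, where $g$ is
Lipschitz. Thus $g(y_n)\to g(y)$ strongly in $L^2(Q)^2$, and
$u_n\cdot g(y_n)\to u\cdot g(y)$ weakly in $L^2(Q)$. The other terms of
\eqref{state} are bounded linear functions of $y\in W^4$, so $y=\cS(u)$.
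Moreover, $y_n(T)\to y(T)$ weakly in $H^4$ by (F1). The right-hand side of
\eqref{cost} is convex and continuous in $(y(T),u)\in H^4\times L^2(Q)^2$, hence
weakly lower semicontinuous. We conclude that $\cJ(u)\le\liminf_n\cJ(u_n)$.
\end{proof}

\subsection{The control-to-state mapping}

Because $g$ is quadratic, the increment of the state satisfies an equation with
an explicit remainder. For a control $u^*$ with state $y^*=(s^*,e^*,i^*,r^*)$, we
introduce the bounded vector field
\[
 a:=(u_i^*i^*+u_e^*e^*,\ u_e^*s^*,\ u_i^*s^*,\ 0).
\]

\begin{lemma}\label{Incr}
Let $u^*$ and $u^*+h$ satisfy \eqref{hpu}. Then
$\delta:=\cS(u^*+h)-\cS(u^*)$ satisfies
\begin{equation}\label{incr}
 \dt\delta+A\delta=B\delta+\bigl(a\cdot\delta+h\cdot g(y^*)+R\bigr)b,
 \qquad\delta(0)=0,
\end{equation}
where $R\in L^\infty(Q)$ and $\|R\|_{L^2(0,T;V^*)}\le c\,\|h\|_\infty^2$.
\end{lemma}

\begin{proof}
Expanding the products gives
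$u^*\cdot(g(y^*+\delta)-g(y^*))=a\cdot\delta+u^*\cdot g(\delta)$. Hence the
difference of the two state equations is \eqref{incr} with
\[
 R:=h\cdot\bigl(g(y^*+\delta)-g(y^*)\bigr)+u^*\cdot g(\delta).
\]
Both states are bounded by $K_0$, so $|R|\le c\,(|h|^2+|\delta|^2)$. For
$v\in V$, (F4) gives
\[
 \iO|\delta|^2|v|\le\|\delta\|\,\|\delta\|_4\|v\|_4
 \le c\,\|\delta\|\,\|\delta\|_V\|v\|_V .
\]
Together with \eqref{cd}, this yields
\[
 \|R\|_{L^2(0,T;V^*)}
 \le c\,\|h\|_\infty^2+c\,\|\delta\|_{C^0([0,T];H)}\|\delta\|_{L^2(0,T;V)}
 \le c\,\|h\|_\infty^2 .\qedhere
\]
\end{proof}

\begin{remark}
The differentiability theorem of \cite{CGMR} is not needed below, but it follows
at once. The linearized system is \eqref{incr} with $R$ deleted. By
Lemma~\ref{Lip} it has a unique solution $\ell_h\in W^4$, which depends linearly
and continuously on $h\in L^\infty(Q)^2$, and
$\|\delta-\ell_h\|_W\le c\,\|h\|_\infty^2$. Since $M$ can be taken arbitrarily
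large, $\cS$ is Fr\'echet differentiable relative to the cone of nonnegative
controls in $L^\infty(Q)^2$.
\end{remark}

\subsection{First-order optimality conditions}

\begin{theorem}\label{Opt}
Let $u^*=(u_i^*,u_e^*)$ be an optimal control and
$y^*=(s^*,e^*,i^*,r^*)$ its state. Then \eqref{adj} has a unique solution
$(p,q,w,z)\in W^4$, and
\begin{equation}\label{opt}
 \iQ\bigl(s^*i^*(q-p)+u_i^*\bigr)(u_i-u_i^*)
 +\iQ\bigl(s^*e^*(q-p)+u_e^*\bigr)(u_e-u_e^*)\ge0
\end{equation}
for all $(u_i,u_e)\in\Uad$. Equivalently, $u_i^*$ is the $L^2(Q)$ projection of
$s^*i^*(p-q)$ on $\cU_i$, and $u_e^*$ is that of $s^*e^*(p-q)$ on $\cU_e$.
\end{theorem}

\begin{proof}
Put $P:=(p,q,w,z)$ and $j(\xi):=\frac12((\xi_2+\xi_3-\Lambda)^+)^2$ for
$\xi\in\R^4$. Since $b\cdot P=q-p$, problem \eqref{adj} reads
\begin{equation}\label{adjv}
 -\dt P+AP=B^\top P+(b\cdot P)\,a,\qquad P(T)=\nabla j(y^*(T))\in H^4 .
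\end{equation}
It has a unique solution by Lemma~\ref{Lip}, with time reversed.

Let $u^*+h\in\Uad$, and let $\delta$ and $R$ be as in Lemma~\ref{Incr}. We test
\eqref{incr} by $P$ and \eqref{adjv} by $\delta$, and subtract. The terms
containing $A$, $B$ and $a$ cancel, so (F1) gives
\[
 \iO P(T)\cdot\delta(T)=\iQ(q-p)\bigl(h\cdot g(y^*)+R\bigr).
\]
As $\nabla j$ is Lipschitz, we have
$j(\xi+\eta)-j(\xi)\le\nabla j(\xi)\cdot\eta+c\,|\eta|^2$. Optimality,
\eqref{cd} and the bound on $R$ now give
\begin{align*}
 0\le\cJ(u^*+h)-\cJ(u^*)
 &\le\iO P(T)\cdot\delta(T)+c\,\|\delta(T)\|^2+\iQ u^*\cdot h+\frac12\iQ|h|^2\\
 &\le\iQ\bigl((q-p)\,g(y^*)+u^*\bigr)\cdot h
 +c\,\bigl(1+\|P\|_{L^2(0,T;V)}\bigr)\|h\|_\infty^2 .
\end{align*}
Given $u\in\Uad$, convexity allows the choice $h=\varepsilon(u-u^*)$ with
$0<\varepsilon\le1$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$
proves \eqref{opt}.

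Finally, $\Uad$ is a product, so \eqref{opt} holds if and only if its first
integral is nonnegative for all $u_i\in\cU_i$ and its second for all
$u_e\in\cU_e$. These two inequalities characterize the stated projections on the
closed convex sets $\cU_i$ and $\cU_e$.
\end{proof}

\end{document}
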